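# Binary regression with an unknown link: minimax estimation in polynomial time under every design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimators of a binary regression with an unknown link either solve a nonconvex problem, or need restrictions on the predictors and converge slowly. This paper proposes a randomized estimator of the coefficients and the link that runs in polynomial time and attains the minimax Hellinger risk up to logarithmic factors. Nothing is assumed about the distribution of the predictors or the size of the coefficients. The link must satisfy a doubling condition, which holds for all log-concave and Student distributions. For the logit, probit and Cauchit links the risk is of order $(J+\log^2 n)\log n/n$ in dimension $J$, although the estimator is not told the link. Under the bipartite planted clique conjecture, the doubling condition cannot be dropped.

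## 1 Introduction

Minimum distance (MD) estimation goes back to Wolfowitz (1957). In regression, much of its flexibility comes from the weights placed on the residuals: see Koul (2002). Kim (2017) brought the method to the binary regression $\mathbb P(y=1\mid x)=p(x^\top\beta)$ by minimizing
$$\Big\|\sum_k d_k\{y_k-p(x_k^\top\beta)\}\Big\|^2 .$$
Under a sign condition on the weights $d_k$, his assumption (a.6), the weighted residual sum is monotone along rays. This is true for every distribution function (df) $p$, including the Cauchy df, whose log-likelihood is not concave.

His theory takes the link as known, the dimension as fixed and the leverages as small. Yet one of his data examples shows a marked change in the fit when the logit link is replaced by the Cauchit link. It is therefore natural to ask whether suitable weights can remove the need to choose a link, for an arbitrary design, without loss of accuracy or tractability.

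This study shows that they can. We construct a polynomial-time estimator $(\hat\beta,\hat p)$ whose squared Hellinger risk is, up to logarithmic factors,
$$\frac Jn+n^{-2r/(2r+1)},$$
where $J$ is the dimension and $r$ is the unknown smoothness of the link. The bound holds for every distribution of the predictors and every coefficient vector, and its order is minimax. The two terms add, so the price of not knowing the link does not grow with the dimension.

Section 2 defines the estimator, bounds its risk (Theorem 2.1, the main result) and proves the lower bound. Section 3 treats the running time and the role of the doubling condition. Section 4 concludes.

We write $\Lambda(u)=1/(1+e^{-u})$, and $a$ denotes absolute constants that may change from line to line. For $q,q^*\in[0,1]$ let
$$h(q,q^*)=(\sqrt q-\sqrt{q^*})^2+(\sqrt{1-q}-\sqrt{1-q^*})^2 .$$
Then $\sqrt h$ is a metric, $h$ is convex in each argument, and
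$$(q-q^*)^2\le h(q,q^*)\le\min\Big\{2|q-q^*|,\ \frac{(q-q^*)^2}{q(1-q)}\Big\}.\tag{1.1}$$

## 2 Estimation with an unknown link

### 2.1 More literature review

The estimators of Cosslett (1983), Klein and Spady (1993) and Balabdaoui et al. (2019) allow an unknown link. They optimize nonconvex criteria and are studied in fixed dimension. Baraud and Chen (2024) obtain Hellinger bounds for arbitrary designs, but without a polynomial-time algorithm.

The Isotron of Kalai and Sastry (2009) runs in polynomial time. For $\|x\|\le1$, $\|\beta\|\le W$ and a 1-Lipschitz link, its refinement by Kakade et al. (2011) has squared error of order $\min\{(JW^2/n)^{1/3},(W^2/n)^{1/4}\}$, up to logarithms. Hu et al. (2024) reach excess loss of order $n^{-1/2}$ for bi-Lipschitz links, again with bounded predictors and coefficients. Wang et al. (2025) treat general monotone links with Gaussian predictors. The last two papers also allow misspecification, which we do not. We know of no earlier polynomial-time estimator attaining the additive minimax rate under arbitrary designs.

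Several of our ingredients are borrowed.

- Multiplying a residual $y-q$ by $x^\top\beta-p^{-1}(q)$ underlies the analysis of the Isotron, and is explicit in Hu et al. (2024).
- Following the centroid of a log-concave density appears in Bertsimas and Vempala (2004) and Paes Leme et al. (2022).
- The volume argument in Lemma 2.3 is the usual one for exponential weights: see, e.g., Foster et al. (2018).
- Weights that depend on the current fit are used for noisy halfspaces by Chandrasekaran et al. (2025).
- The selection step is a version of those in Birgé (2006) and Baraud (2011).

### 2.2 The model and the estimator

For a df $p$, let $Q=p^{-1}\circ\Lambda$ be its quantile function on the log-odds scale. We assume the following.

**(a.1)** The pairs $(y_k,x_k)$, $1\le k\le3n$, are independent copies of $(y,x)$. The vector $x\in\mathbb R^J$ has first coordinate 1 and an otherwise arbitrary law $P$. For some $\beta_0\in\mathbb R^J$, $\mathbb P(y=1\mid x)=q_0(x):=p(x^\top\beta_0)$.

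**(a.2)** $Q$ is an indefinite integral of a positive function $Q'$. For some integer $M\ge3$, $Q'(u)\le M\,Q'(u^*)$ whenever $|u-u^*|\le1$.

If $p$ has density $f$, then $Q'(u)$ is $p(1-p)/f$ evaluated at $Q(u)$. Thus (a.2) says that the density changes by a bounded factor when the odds do. Examples are given in Section 2.4.

Since $\beta_0$ need not be identified, the loss of an estimate $q$ of $q_0$ is taken to be
$$H(q)=\int h(q(x),q_0(x))\,dP(x).$$
By changing the intercept and the scale of $\beta_0$, we may assume $Q(0)=0$ and $Q'(0)=1$. We also assume $n\ge\max\{50,2J,M\}$, since our upper bounds are otherwise trivial. Put
$$U=\lceil2\log n\rceil,\qquad S=2UM^U,\qquad T=4n^2S^3 .$$
Then $\Lambda(-U)\le n^{-2}$, and on $[-U,U]$ we have $|Q|\le S/2$ and $Q'\ge2/S$.

The estimator has three steps, each using a third of the sample. The first two are run for every $M\in\{3,\dots,n\}$, so $M$ need not be known.

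**Step 1: screening.** Let $\varsigma=2y-1$, $\varsigma_k=2y_k-1$ and
$$\mathcal K=\{\beta:\ \varsigma_kx_k^\top\beta\ge-S\ \text{ for all }k\le n\}.$$
Call $k\le n$ *free* if some $b_k\in\mathcal K$ has $\varsigma_kx_k^\top b_k\ge T$. Otherwise call $k$ *pinned* and set $b_k=0$. Define
$$\beta^\dagger=\frac1n\sum_{k\le n}b_k\in\mathcal K,\qquad \mathcal E=\Big\{x:\ xx^\top\preceq J\sum_{k\ \rm pinned}x_kx_k^\top\Big\}.$$
Let $V\supset\mathcal E$ be the span of the pinned $x_k$, and let $\mathcal B$ be the orthogonal projection of $\mathcal K$ on $V$. For pinned $k$ we have $|x_k^\top\beta|\le T$ on $\mathcal K$. Hence $\mathcal B$ is a bounded polytope, with 0 in its interior relative to $V$, and
$$|x^\top\beta|\le nT\qquad(x\in\mathcal E,\ \beta\in\mathcal B).\tag{2.1}$$

**Step 2: reweighting.** A *profile* is a sequence $(\rho_j)_{|j|\le U}$ with $\rho_0=1$ and $\rho_{j+1}/\rho_j\in\{M,1/M\}$. Set $\rho(u)=\rho_j$, where $j$ is $\lfloor u+1/2\rfloor$ truncated to $[-U,U]$, and let $R(u)=\int_0^u\rho$. A profile is a rough guess of $Q'$. There are $2^{2U}\le4n^3$ profiles.

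Fix a profile and integers $1\le m,r\le n$. Take the continuous functions on $[-U,U]$ that are polynomials of degree at most $r$ on each cell $[i/m,(i+1)/m]$, and interpolate them linearly on the grid of mesh $1/(mn)$. Let $\Theta_{m,r}$ consist of those interpolants $\theta$ with $|\theta|\le S$ and all slopes at least $1/S$. This is a polytope of dimension $2Umr+1$. Extend each $\theta$ continuously to $\mathbb R$ with slope $\rho$ outside $[-U,U]$, and write $p_\theta=\Lambda\circ\theta^{-1}$.

On $\Omega=\mathcal B\times\Theta_{m,r}$ we define convex functions $\mathcal L_k$, $n<k\le2n$, recursively. Let $\mu_k$ be the law on $\Omega$ with density proportional to $\exp(-\sum_{n<i<k}\mathcal L_i)$.

Before reading $(y_k,x_k)$, compute Monte Carlo estimates of the mean and covariance of $\mu_k$. Denote the estimated mean by $\omega_k=(\beta_k,\theta_k)\in\Omega$. We require that, with probability at least $1-n^{-2}$, every affine function $Z$ on $\Omega$ satisfies
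$$|Z(\omega_k)-\bar z|\le\sigma/n,\qquad\sigma/2\le\hat\sigma\le2\sigma.\tag{2.2}$$
Here $\bar z$ and $\sigma$ are the mean and standard deviation of $Z$ under $\mu_k$, and $\hat\sigma$ is the estimate of $\sigma$. Section 3.1 shows how to achieve this.

If $x_k\notin\mathcal E$, set $\mathcal L_k=0$. Otherwise let $u_k=\theta_k^{-1}(x_k^\top\beta_k)$, $q_k=\Lambda(u_k)$ and
$$Z_k(\beta,\theta)=\frac{x_k^\top\beta-\theta(u_k)}{\rho(u_k)},\qquad G_k(z)=\Lambda\big(R^{-1}\{R(u_k)+\rho(u_k)z\}\big)-q_k .$$
The function $Z_k$ is affine and vanishes at $\omega_k$. The function $G_k$ is increasing and vanishes at 0. With $\hat\sigma_k$ the estimated standard deviation of $Z_k$, put
$$\tau_k=\frac{\hat\sigma_k}{50},\qquad w_k=\frac{\eta}{1+\tau_k},\qquad\kappa_k^\pm=\Big|G_k\Big(\pm\frac{\tau_k}{2M^2}\Big)\Big|,$$
where $\eta=M^{-a_0}$ and the absolute constant $a_0$ is fixed in Lemma 2.2. Define
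$$\Psi_k(z)=\kappa_k^+(z-\tau_k)_++\kappa_k^-(-z-\tau_k)_+,\qquad \mathcal L_k=w_k\Big\{(q_k-y_k)Z_k+\tfrac12\Psi_k(Z_k)\Big\}.$$

Each $k$ yields a *candidate*. Choose $\beta_k^\sharp\in\mathcal K$ with projection $\beta_k$, and take
$$x\mapsto p_{\theta_k}\big(x^\top(\beta_k^\sharp+\lambda\beta^\dagger)\big),\qquad\lambda=1/(nS^2).$$

**Step 3: selection.** Let $g_1,\dots,g_N$, $N\le4n^7$, be the candidates from all choices of $(M,\rho,m,r,k)$. With $\bar g_{ij}=(g_i+g_j)/2$, define
$$\phi_{ij}=\frac{g_j-g_i}{\bar g_{ij}(1-\bar g_{ij})},\qquad W_{ij}=\frac1n\sum_{k>2n}\phi_{ij}(x_k)\{y_k-\bar g_{ij}(x_k)\}.$$
The estimator $\hat q(x)=\hat p(x^\top\hat\beta)$ is a candidate $g_i$ that minimizes $\max_jW_{ij}$.

**Remark 2.1.** The linear part of $\sum\mathcal L_k$ has $\beta$-gradient $-\sum d_k(y_k-q_k)$, where $d_k=w_kx_k/\rho(u_k)$. This is a sequential version of Kim's residual sum, with weights that are positive multiples of the predictors. Our estimator does not minimize his distance. The factor $1/\rho$ imitates the efficient weight $f/\{p(1-p)\}$, while $1/(1+\tau_k)$ discounts observations whose index is still uncertain. The hinge term $\Psi_k$ offsets the variance of the residual, which is what gives the order $1/n$ in place of $n^{-1/2}$.

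### 2.3 Risk of the estimator

From now on $M$ is as in (a.2). The letters $C$ and $c$ denote positive quantities with $C\le M^a$ and $c\ge M^{-a}$. The first lemma reduces the problem to the set $\mathcal E$.

**Lemma 2.1.** *With probability at least $1-3/n$ over the first subsample, $\beta_0\in\mathcal K$ and the following holds. For every $\beta\in\mathcal K$ and every $\theta$ as in Step 2, the function $g(x)=p_\theta(x^\top(\beta+\lambda\beta^\dagger))$ satisfies*
$$H(g)\le2\int_{\mathcal E}h\big(p_\theta(x^\top\beta),q_0(x)\big)\,dP+\frac{aJ\log n}n .$$

*Proof.* Since $|Q(\pm U)|\le S$, we have $\mathbb P(\varsigma x^\top\beta_0<-S)\le n^{-2}$. So $\beta_0\in\mathcal K$ with probability at least $1-1/n$.

We use the $\epsilon$-net theorem (Blumer et al., 1989). In a class of VC dimension at most $D$, with probability at least $1-\delta$, every set that misses $l\ge2$ independent sample points has probability at most $a\{D\log l+\log(1/\delta)\}/l$. Write $\delta_n=aJ\log n/n$. Applied to halfspaces in $\varsigma x$, the theorem gives, with probability at least $1-1/n$,
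$$\mathbb P(\varsigma x^\top\beta<-S)\le\delta_n\quad\text{for all }\beta\in\mathcal K.\tag{2.3}$$

For $I\subset\{1,\dots,n\}$ with $|I|\le J$, let $\Pi_I=\{\sum_{i\in I}t_ix_i:|t_i|\le1\}$. Condition on $(x_i)_{i\in I}$ and apply the theorem to the remaining points and the sets
$$\{x\notin\Pi_I,\ |x^\top b|\le2nS^3\},\qquad b\in\mathbb R^J .$$
These have VC dimension at most $aJ$. Take $\delta=n^{-1}(n+1)^{-J}$ and a union bound over $I$. With probability at least $1-1/n$, every such set that contains no sample point has probability at most $\delta_n$.

Now let $I$ index a basis of $V$ of maximal volume among the pinned points. By Cramer's rule, $\Pi_I$ contains every pinned point. By the Cauchy–Schwarz inequality, $\Pi_I\subset\mathcal E$. Every free point has $|x_k^\top\beta^\dagger|\ge T/n-S>2nS^3$. Therefore
$$P(x\notin\mathcal E,\ |x^\top\beta^\dagger|\le2nS^3)\le\delta_n.\tag{2.4}$$

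Write $s=x^\top\beta$ and $t=x^\top\beta^\dagger$. Outside the set in (2.4), one of three cases occurs.

(i) *$x\in\mathcal E$ and $|t|\le S$.* The function $p_\theta$ is $S$-Lipschitz, so $|g-p_\theta(s)|\le1/n$. Hence $h(g,q_0)\le2h(p_\theta(s),q_0)+4/n$.

(ii) *$x\in\mathcal E$ and $|t|>S$.* Then $g$ lies between $p_\theta(s)$ and $y^\dagger=\mathrm I(t>0)$. By convexity, $h(g,q_0)\le h(p_\theta(s),q_0)+2|y^\dagger-q_0|$. Moreover,
$$\int_{|t|>S}|y^\dagger-q_0|\,dP=\mathbb P(\varsigma t<-S)\le\delta_n .$$

(iii) *$|t|>2nS^3$.* Unless $\varsigma t<-S$ or $\varsigma s<-S$, we have $\varsigma(s+\lambda t)\ge S$, and so $|g-y|\le n^{-2}$. Since $h(g,q_0)\le2\,\mathbb E(|g-y|\mid x)$, (2.3) shows that this case contributes at most $4\delta_n+2n^{-2}$.

Adding the contributions completes the proof. ∎

We next single out one run of Step 2. Some profile satisfies $M^{-1}\le Q'(j)/\rho_j\le M$ for all $|j|\le U$. Indeed, this holds at $j=0$. If it holds at $j$, then $Q'(j\pm1)/\rho_j\in[M^{-2},M^2]$, and one of the two choices of $\rho_{j\pm1}$ restores it.

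Fix this profile. Let $\tilde Q$ equal $Q$ on $[-U,U]$ and continue with slope $\rho$ outside, and let $\tilde p=\Lambda\circ\tilde Q^{-1}$. Then
$$M^{-2}\le\tilde Q'/\rho\le M^2,\qquad\|\tilde p-p\|_\infty\le n^{-2}.\tag{2.5}$$
Fix $m$ and $r$, and let $\theta_0$ attain
$$\varepsilon=\varepsilon_{m,r}=\min_{\theta\in\Theta_{m,r}}\ \sup_{|u|\le U}\frac{|\theta(u)-Q(u)|}{Q'(u)}.$$
Then $|\theta_0-\tilde Q|\le M^2\varepsilon\rho$ on $\mathbb R$. When $\beta_0\in\mathcal K$, let $\omega_0\in\Omega$ be the pair formed by the projection of $\beta_0$ and by $\theta_0$.

The next lemma is the core of the argument. It says that each observation raises the log-density at $\omega_0$, in expectation, by a multiple of the current Hellinger error.

**Lemma 2.2.** *Let $a_0$ be large enough. Suppose $\beta_0\in\mathcal K$, $x_k\in\mathcal E$ and (2.2) holds. If $y_k$ is Bernoulli with mean $q^*=\tilde p(x_k^\top\beta_0)$, then*
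$$\mathbb E_{y_k}\Big[-\mathcal L_k(\omega_0)-\log\int e^{-\mathcal L_k}d\mu_k\Big]\ge c\,h(q_k,q^*)-C\varepsilon^2-\frac1n .$$

*Proof.* Drop the index $k$ and put
$$v=q(1-q),\qquad\Delta=|q^*-q|,\qquad\kappa=\kappa^++\kappa^-,\qquad z^*=\frac{x^\top\beta_0-\tilde Q(u)}{\rho(u)}.$$
Until $\eta$ is chosen, the constants do not depend on it.

*Properties of $G$.* By (2.5), the increments of $R$ and $\tilde Q$ between $u$ and $\tilde Q^{-1}(x^\top\beta_0)$ agree within a factor $M^2$. Hence
$$q^*-q=G(\alpha z^*)\quad\text{for some }\alpha\in[M^{-2},M^2].\tag{2.6}$$
On $[u-1,u+1]$, $\rho$ is within a factor $M$ of $\rho(u)$, and $\Lambda'$ is within a factor $e$ of $v$. Thus
$$cv|z|\le|G(z)|\le Cv|z|\qquad(|z|\le1/M).\tag{2.7}$$
Since $G$ is increasing and $|G|\le1$, it follows that
$$cv\min(1,|z|)\le|G(z)|\le C|z|\qquad(z\in\mathbb R).\tag{2.8}$$

*The value at $\omega_0$.* Let $z_0=Z(\omega_0)$, so that $|z_0-z^*|\le M^2\varepsilon$. We have
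$$\mathbb E_y\mathcal L(\omega_0)=w\{-(q^*-q)z_0+\tfrac12\Psi(z_0)\},\qquad\Psi(z)\le|z|\,\big|G\big(z/(2M^2)\big)\big| .$$
If $|z^*|>4M^2\varepsilon$, then $z_0/z^*\in[3/4,5/4]$. In that case (2.6) gives $(q^*-q)z_0\ge\frac34|z^*|\Delta$ and $\Psi(z_0)\le\frac54|z^*|\Delta$. Otherwise $|z_0|$, $|z^*|$ and $\Delta$ are at most $C\varepsilon$, and $\Psi(z_0)\le C\varepsilon^2$, by (2.8). In both cases
$$-\mathbb E_y\mathcal L(\omega_0)\ge\tfrac18w|z^*|\Delta-C\varepsilon^2.\tag{2.9}$$

*The normalizing constant.* We claim that, for $\eta\le1/400$,
$$\mathbb E_y\log\int e^{-\mathcal L}d\mu\le-\tfrac1{16}w\tau\kappa+aw^2\tau^2(v+\Delta)+\frac1n.\tag{2.10}$$
If $\sigma=0$, then $Z\equiv0$ and $\tau=0$, and the claim is clear. Otherwise $Z$ has a log-concave density under $\mu$. By Lovász and Vempala (2007, Section 5):

- this density is at most $1/\sigma$;
- each side of the mean $\bar z$ has mass at least $1/e$;
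- $\mu(|Z-\bar z|>t\sigma)\le e^{1-t}$ for $t>0$.

The last fact gives $\log\int e^{t(Z-\bar z)}d\mu\le at^2\sigma^2$ for $|t|\sigma\le1/2$.

By (2.2), $|\bar z|\le\sigma/n$ and $\sigma/100\le\tau\le\sigma/25$. In particular $w\sigma\le100\eta\le1/4$, and so
$$\tfrac12\log\int e^{2w(y-q)Z}d\mu\le\frac1n+aw^2\tau^2(y-q)^2 .$$
Also $2\tau+|\bar z|\le\sigma/10$. Hence each of the sets $\{Z\ge2\tau\}$ and $\{Z\le-2\tau\}$ has mass at least $1/e-1/10>1/4$. As $w\tau\kappa^\pm\le1$,
$$\int e^{-w\Psi(Z)}d\mu\le1-\tfrac14\sum_\pm(1-e^{-w\tau\kappa^\pm})\le1-\tfrac18w\tau\kappa .$$
The Cauchy–Schwarz inequality and $\mathbb E_y(y-q)^2\le v+\Delta$ now give (2.10).

*Absorbing the variance.* Let $\Gamma=|z^*|\Delta+\tau\kappa$. If $|z^*|\le\tau/(2M^4)$, then $\Delta\le\kappa$ by (2.6). So in every case
$$\tau\Delta\le2M^4\,\Gamma.\tag{2.11}$$
By (2.8), $v\min(1,\tau)\le C\kappa$. Since $w\tau\le\eta\min(1,\tau)$,
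$$aw^2\tau^2(v+\Delta)\le a\eta w\{\tau v\min(1,\tau)+\tau\Delta\}\le C\eta\,w\Gamma .$$
Choose $a_0$ so that $C\eta\le1/32$ here and $\eta\le1/400$. By (2.9) and (2.10), the expectation in the lemma is at least $w\Gamma/32-C\varepsilon^2-1/n$. By (2.11),
$$w\Gamma\ge c\,\frac{|z^*|+\tau}{1+\tau}\,\Delta\ge c\min(1,|z^*|)\,\Delta .$$

It remains to see that $h(q,q^*)\le C\min(1,|z^*|)\Delta$. If $|z^*|>M^{-3}$, use $h\le2\Delta$. If $|z^*|\le M^{-3}$, then (2.6) and (2.7) give $\Delta\le Cv|z^*|$, and we use $h\le\Delta^2/v$. ∎

**Lemma 2.3.** *Conditionally on a first subsample for which $\beta_0\in\mathcal K$, the run singled out above satisfies*
$$\frac1n\sum_{k=n+1}^{2n}\mathbb E\int_{\mathcal E}h\big(p_{\theta_k}(x^\top\beta_k),q_0(x)\big)\,dP\le C\Big\{\frac{(J+mr\log n)\log n}n+\varepsilon_{m,r}^2\Big\}.$$

*Proof.* Modify the run in two ways. Generate the responses from $\tilde p$, and use the exact mean and covariance whenever (2.2) fails. By (2.5), the two runs can be coupled to agree with probability at least $1-2/n$. Also $h\le2$ and $h(q,q_0(x))\le2h(q,\tilde p(x^\top\beta_0))+4n^{-2}$. It is therefore enough to treat the modified run, with $\tilde p$ in place of $p$.

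The normalizing constants telescope:
$$\sum_k\log\int e^{-\mathcal L_k}d\mu_k=\log\int e^{-\sum_k\mathcal L_k}\,d\mu_{n+1},$$
where $\mu_{n+1}$ is uniform on $\Omega$. By (2.1), each $Z_k$ varies over $\Omega$ by at most $B=2(nT+S)M^U$. Each $\mathcal L_k$ is a 2-Lipschitz function of $Z_k$.

Let $t=1/(2nB)$ and $D=\dim\Omega\le J+2Umr+1$. The set $\omega_0+t(\Omega-\omega_0)\subset\Omega$ has measure $t^D$, and on it $\sum\mathcal L_k\le\sum\mathcal L_k(\omega_0)+1$. Hence
$$\sum_k\Big[-\mathcal L_k(\omega_0)-\log\int e^{-\mathcal L_k}d\mu_k\Big]\le1+D\log(2nB)\le CD\log n .$$
All terms are bounded, and those with $x_k\notin\mathcal E$ vanish. Taking expectations and applying Lemma 2.2 gives
$$\sum_k\mathbb E\big[h(q_k,\tilde p(x_k^\top\beta_0))\,\mathrm I(x_k\in\mathcal E)\big]\le C(D\log n+n\varepsilon^2).$$
Since $q_k=p_{\theta_k}(x_k^\top\beta_k)$ and $x_k$ is independent of $\omega_k$, the lemma follows. ∎

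**Lemma 2.4.** *Conditionally on the candidates, $\mathbb EH(\hat q)\le a\{\min_iH(g_i)+\log(nN)/n\}$.*

*Proof.* Let $i$ attain the minimum $H_*$, and put $\gamma=H_*+\log(nN)/n$. Fix $j$ and drop the indices on $\phi$ and $\bar g$. Let
$$\bar v=\bar g(1-\bar g),\qquad D_j=\mathbb E\phi^2\bar v,\qquad\xi=\phi(x)\{y-\bar g(x)\}.$$
Then $|\phi|\le4$ and $\int h(g_i,g_j)\,dP\le D_j$.

Factoring a difference of squares, and using $\min(g_i,1-g_i)\le4\bar v$, gives
$$|q_0-g_i|\le4\sqrt{\bar v\,h(g_i,q_0)}+h(g_i,q_0).$$
Hence $\mathbb E|\phi||q_0-g_i|\le4\sqrt{D_jH_*}+4H_*\le D_j/8+36H_*$. It follows that
$$\mathbb E\xi=\mathbb E\phi(q_0-g_i)-\tfrac12D_j\le-\tfrac38D_j+36H_*,$$
$$\mathbb E\xi^2\le\mathbb E\phi^2(\bar v+|q_0-\bar g|)\le a(D_j+H_*).$$
By Bernstein's inequality, with probability at least $1-1/n$ we have $W_{ij}\le-D_j/4+a\gamma$ for all $j$. On this event the selected index $j$ satisfies
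$$D_j/4-a\gamma\le-W_{ij}=W_{ji}\le\max_lW_{jl}\le\max_lW_{il}\le a\gamma .$$
Thus $H(g_j)\le2H_*+2D_j\le a\gamma$. The complementary event contributes at most $2/n$. ∎

We can now state the main result. Below, a bound on $Q^{(r)}$ means that $Q^{(r-1)}$ is locally absolutely continuous and that the bound holds almost everywhere.

**Theorem 2.1.** *Assume (a.1) and (a.2). The estimator, which uses no knowledge of $P$, $p$, $M$, $L$ or $r$, has the following properties.*

*(i) Without further assumptions,*
$$\mathbb EH(\hat q)\le M^a\Big\{\frac{J\log n}n+\Big(\frac{\log^2n}n\Big)^{2/3}\Big\}.$$

*(ii) If $|Q^{(r)}|\le LQ'$ for some $r\ge2$, then*
$$\mathbb EH(\hat q)\le M^a\,\frac{J\log n}n+C_{M,L,r}\Big(\frac{\log^2n}n\Big)^{2r/(2r+1)}.$$

*(iii) If $|Q^{(r)}|\le L^r\,r!\,Q'$ for all $r\ge2$, then*
$$\mathbb EH(\hat q)\le M^a\,\frac{J\log n}n+C_{M,L}\,\frac{\log^3n}n .$$

*Proof.* The best candidate is at least as good as the average candidate of any one run. Lemmas 2.1, 2.3 and 2.4 therefore give
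$$\mathbb EH(\hat q)\le M^a\min_{1\le m,r\le n}\Big\{\frac{(J+mr\log n)\log n}n+\varepsilon_{m,r}^2\Big\}.\tag{2.12}$$
Linear interpolation of $Q$ gives $\varepsilon_{m,1}\le M/m$. Taking $m=\lceil(n/\log^2n)^{1/3}\rceil$ proves (i).

Suppose $|Q^{(r)}|\le L_rQ'$ with $r\ge2$, and put $\delta=ML_rm^{1-r}/(r-1)!$. On a cell $I$, the Taylor polynomial of $Q'$ of degree $r-2$ has error at most $\delta\inf_IQ'$. Add a constant to it so that its integral over $I$ equals that of $Q'$. This at most doubles the error.

Integrating, we obtain a continuous piecewise polynomial that equals $Q$ at the knots and is within $(2\delta/m)\inf_IQ'$ of $Q$ on $I$. If $\delta\le1/4$, its derivative is at least $Q'/2\ge1/S$. Its linear interpolant then belongs to $\Theta_{m,r}$, and
$$\varepsilon_{m,r}\le2\delta/m+M/n .$$
For (ii) take $m=\lceil(n/\log^2n)^{1/(2r+1)}\rceil$. For (iii) assume $L\ge1$ and take $m=\lceil e^2L\rceil$ and $r=U$, so that $\delta\le MULe^{-2(U-1)}$. In both cases $m,r\le n$ and $\delta\le1/4$ for large $n$. Smaller $n$ are covered by the constants. ∎

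### 2.4 Robustness to the link, and optimality

**Remark 2.2.** Differentiation gives $Q''/Q'=1-2p-p(1-p)f'/f^2$. So (a.2) and part (ii) with $r=2$ hold under the condition $\sup p(1-p)|f'|/f^2<\infty$ of Csörgő and Révész (1978).

They also hold for every log-concave density, with $M=3$ and $L=1$. In that case $I(t)=f(p^{-1}(t))$ is concave, so $t/I(t)$ is nondecreasing and $(1-t)/I(t)$ is nonincreasing. Since $Q'(u)=t(1-t)/I(t)$ at $t=\Lambda(u)$, it follows that $\log Q'$ is 1-Lipschitz.

**Remark 2.3.** Part (iii) covers the logit, probit, complementary log-log and Student links, including the Cauchit link. For these, $\varrho=p(1-p)/f$ is of order $1$, $(1+|s|)^{-1}$, $\min(1,e^{-s})$ and $1+|s|$, respectively. In each case there is a $b\in(0,1/4)$ such that, for every real $s$, $f$ is holomorphic with $|f|\le2f(s)$ on the disc of radius $b\varrho(s)$ about $s$.

Consequently the map
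$$\zeta\mapsto\operatorname{logit}p(s+\varrho(s)\zeta)-\operatorname{logit}p(s)$$
is holomorphic and bounded by 2 on $|\zeta|<b$, with derivative 1 at 0. By Rouché's theorem, its inverse is holomorphic and bounded by $b$ on a disc whose radius depends only on $b$. That inverse is $\xi\mapsto\{Q(u+\xi)-Q(u)\}/Q'(u)$, where $s=Q(u)$. Cauchy's estimates give the hypothesis of (iii), and the case $r=2$ gives (a.2).

The rates in (i) and (ii) cannot be improved beyond logarithmic factors, whatever the computing time.

**Theorem 2.2.** *Let $J\ge2$ and $r\ge1$. For every estimator $\tilde q$ there is a model satisfying (a.1), (a.2) with $M=3$, and $|Q^{(r)}|\le Q'$, under which*
$$\mathbb EH(\tilde q)\ge c_r\min\{1,\ J/n+n^{-2r/(2r+1)}\}.$$

*Proof.* By (1.1) it suffices to consider squared error. We use two families indexed by signs, with a small constant $b>0$ depending on $r$.

In the first, $p=\Lambda$ and $P$ is uniform on $J$ linearly independent vectors. Their success probabilities are $1/2\pm b\min(1,\sqrt{J/n})$.

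In the second, $x=(1,t,0,\dots,0)^\top$ with $t$ uniform on $[0,1]$, and $x^\top\beta_0=t$. The link is $\Lambda\circ\psi$, where
$$\psi(t)=t+b\,m^{-r}\sum_{j=0}^{m-1}\pm\varphi(mt-j),\qquad m=\lceil n^{1/(2r+1)}\rceil,$$
and $\varphi\neq0$ is smooth and supported in $(0,1)$. The functions $\psi'-1,\psi'',\dots,\psi^{(r)}$ are $O(b)$. Hence $Q=\psi^{-1}$ meets the conditions when $b$ is small.

In both families, changing one sign changes the law of the sample by $O(b^2)$ in Kullback–Leibler divergence. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) then shows that any estimator misses a fixed fraction of the signs on average. This gives the two terms of the bound. ∎

## 3 Computational aspects

### 3.1 Running time

We count arithmetic operations, random draws and evaluations of elementary functions at unit cost.

**Theorem 3.1.** *For rational predictors, the estimator can be computed in time polynomial in $n$ and the bit length of the data.*

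*Proof.* Step 1 solves $n$ linear programs for each $M$, and $S$ and $T$ have $O(\log^2n)$ bits. Step 2 has at most $4n^6$ runs of $n$ iterations each. Step 3 computes $N^2$ sums. Membership in $\mathcal B$ and the choice of $\beta_k^\sharp$ are linear programs. Membership in $\mathcal E$ is a test of semidefiniteness. The functions $\theta_k$ and $R$ are piecewise linear, so they are inverted directly.

It remains to achieve (2.2). A log-concave law in dimension $D$ can be sampled within total variation $\delta$ in time polynomial in $D$, $1/\delta$ and $\log(R_1/R_0)$ (Lovász and Vempala, 2006, 2007). This requires an oracle for the unnormalized density, a ball of radius $R_1$ containing the support, and a ball of radius $R_0$ on which the density is within a constant factor of its maximum.

The rational polytope $\Omega$ lies between two balls whose radii have polynomial bit length. The function $\sum\mathcal L_i$ is convex and piecewise linear, and its Lipschitz constant also has polynomial bit length. An approximate minimizer is found by linear programming. Shrinking the inner ball towards it gives the required ball of radius $R_0$.

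Standardized fourth moments of log-concave variables are bounded. By Chebyshev's inequality, the mean and covariance of $(nD)^a$ draws, each with polynomially small $\delta$, satisfy (2.2) with probability at least $1-n^{-2}$. ∎

### 3.2 The doubling condition cannot be dropped

With unlimited computing time, the risk $J\log n/n$ is attainable for every known link (Baraud and Chen, 2024). In polynomial time, a nearly flat piece of the link is an obstacle. Diakonikolas et al. (2023) proved statistical query lower bounds of this kind for noisy halfspaces. We give a short reduction based on the same mechanism.

The *bipartite planted clique conjecture* (Brennan and Bresler, 2020) concerns an $N_1\times N_2$ matrix of independent random signs, with $N_1$ and $N_2$ polynomially related. Under the alternative, a uniformly chosen $k_1\times k_2$ submatrix is set to $+1$. The conjecture says that if $k_i=o(\sqrt{N_i})$ for $i=1,2$, then no polynomial-time test has both error probabilities tending to zero.

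**Theorem 3.2.** *Assume this conjecture. Let $0<\delta<1/6$ and $J=\lceil n^\delta\rceil+1$. There are links $p_n$ satisfying (a.2) with $M=n^2$ for which no polynomial-time estimator has risk $O(n^{-1/2-\delta})$ uniformly in $\beta_0$ and in $P$ on $\{\pm1\}^J$. In particular, for polynomial-time estimators the factor $M^a$ in Theorem 2.1(i) cannot be replaced by $M^{o(1)}$.*

*Proof.* Let $Q(0)=0$, with $Q'=n^2$ on $[-n^{-2},n^{-2}]$ and $Q'=1$ elsewhere. Then $|p_n-1/2|\le n^{-2}$ on $[-1,1]$, and $p_n(1+2\log n)\ge1-n^{-2}$. Take
$$N_1=\lceil n\log n\rceil,\quad k_1=\lceil n^{(1-\delta)/2}\rceil,\quad N_2=J-1,\quad k_2=\lceil N_2^{1/3}\rceil,\quad\pi=k_1/N_1 .$$
Under the alternative, condition on the set $F$ of planted columns. Up to total variation $O(n/N_1)$, the first $4n$ rows are independent and each is planted with probability $\pi$ (Diaconis and Freedman, 1980).

Generate $3n$ observations as follows, adding an intercept to each. With probability $1/(2-\pi)$, take the next row of the matrix and set $y=1$. Otherwise take a fresh uniform row and set $y=0$. Planted rows then have $y=1$, while unplanted rows are uniform and have a fair coin as response.

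Let $x^\top\beta_0=(1+2\log n)k_2^{-1}\sum_{j\in F}x_j$. By Hoeffding's inequality, a uniform row has $|x^\top\beta_0|\le1$ with probability $1-O(n^{-2})$. So the sample is within total variation $o(1)$ of a model (a.1) with link $p_n$.

Suppose $\tilde q$ has risk $O(n^{-1/2-\delta})=o(\pi)$. By (1.1), the set $A=\{\tilde q>3/4\}$ has probability $o_p(\pi)$ for uniform rows and $1-o_p(1)$ for planted rows. Reject the null if at least $n\pi/2$ of rows $3n+1,\dots,4n$ lie in $A$, while at most $n\pi/4$ of $n$ fresh uniform rows do.

Since $n\pi\to\infty$, this test rejects with probability tending to one under the alternative. Under the null, given $A$, both counts are binomial with the same mean. Chebyshev's inequality shows that the first condition is unlikely when this mean is at most $3n\pi/8$, and the second is unlikely otherwise. So the rejection probability tends to zero, which contradicts the conjecture. ∎

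## 4 Conclusion

This study shows that weighted residual sums, with weights adapted to the current uncertainty, estimate a binary regression with an unknown link at the minimax rate up to logarithms. The estimator runs in polynomial time and requires nothing of the design. For the links in common use, not knowing the link costs no more than about $\log^2n$ extra coefficients. The risk bounds are unconditional, and only Theorem 3.2 rests on a conjecture.

The polynomial in the running time has high degree, and no numerical study is offered. A faster implementation, the exact logarithmic factors and an extension to multinomial responses remain open.
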